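# Convex splitting against an observer with few queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many of the systems in the convex-split lemma must an observer touch in order to notice the hidden correlation? We give the observer one copy of the reference and $q$ successive queries, each acting on one of the $K$ systems, chosen in superposition. For all finite-dimensional signal and background states, the best advantage equals, up to universal constant factors, $m/K$ times the ordinary convex-split distance for $m=\min\{q^2,K\}$ systems. Whenever the ordinary distance is nonzero, order $\sqrt K$ queries are therefore necessary and sufficient to obtain a universal fraction of it. We also find the exact leading term for fixed states, with the signal marginal supported within the background state, as $q\to\infty$ and $q^2/K\to0$. It is $\Lambda q/K$, where $\Lambda$ is the value of a semidefinite program on one pair. Its constraint is the one in Lehner's formula for the norm of a free semicircular operator. Both results extend to the secrecy of a row in a random table that an eavesdropper can read only through queries.

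## 1 Introduction

### 1.1 Background and motivation

How much work does it take to detect a hidden correlation? In the convex-split experiment of Anshu, Devabathini, and Jain [1], the $A$ part of a state $\rho_{AB}$ is put at a random one of $K$ positions. The other positions are filled with independent copies of a background state $\tau_A$. An observer holding $B$ tries to tell this from the preparation with $\tau_A$ at every position. Its best advantage $\Delta_K$ is a normalized trace distance.

Cheng and Gao gave one-shot bounds on this distance [2]. Wilde showed that the observer's measurement induces an observable on a single pair with a small second moment, and deduced dimension-free bounds by binary hypothesis testing [3]. Cheng, Gao, Li, and Qiu determined the exact exponents for many copies [4].

These works allow an arbitrary joint measurement. In coding applications, however, the positions are entries of a codebook, and $K$ is exponential in the blocklength. Our question is what remains of the advantage when each access to a position is counted.

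Some classical instances are familiar. A perfectly recognizable signal gives unstructured search [5, 6]. A copied bit gives approximate counting, where amplitude estimation [7] is matched by the polynomial method [8, 9]. Belovs showed that two classical distributions are distinguished with bounded error using quadratically fewer queries than samples [10]. Kothari and O'Donnell obtained the optimal quadratic saving for estimating the mean of a scalar random variable [11]. Wang and Zhang derived bounded-error query lower bounds from sample lower bounds [12].

A quantum reference raises difficulties absent from those problems. There is only one copy of $B$, the tests comparing it with different positions need not commute, and a query can disturb the position it reads. Moreover, the advantage can be arbitrarily small, so all errors must be controlled relative to it. We are not aware of an earlier treatment of this setting.

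### 1.2 Summary of results

Let $\Delta_{K,q}$ be the best advantage with $q$ queries, as defined in Section 2.2. An observer who selects $m$ positions in advance and measures them jointly with $B$ has best advantage $(m/K)\Delta_m$, since the selection contains the signal with probability $m/K$. Theorem 3.1 shows that $q$ coherent queries are worth $q^2$ such positions:
$$
\frac{1}{19200}\,\frac mK\,\Delta_m\;\le\;\Delta_{K,q}\;\le\;320\,\frac mK\,\Delta_m,\qquad m=\min\{q^2,K\}.\tag{1.1}
$$
This holds for all finite-dimensional states and all $K,q\ge1$. We have not optimized the constants.

For fixed states with $\operatorname{supp}\rho_A\subseteq\operatorname{supp}\tau_A$, Theorem 4.1 gives the exact coefficient:
$$
\frac Kq\,\Delta_{K,q}\longrightarrow\Lambda\qquad(q\to\infty,\ q^2/K\to0).\tag{1.2}
$$
Writing $\mathcal E$ for the average over $A$ in the state $\tau_A$,
$$
\Lambda:=\sup\bigl\{\operatorname{Tr}[H\rho]:\ H_{AB}=H_{AB}^\dagger,\ \mathcal E(H)=0,\ Z_B>0,\ Z+\mathcal E(HZ^{-1}H)\le2I\bigr\}.\tag{1.3}
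$$
With a maximally mixed background, $\Lambda=1$ for a copied fair bit and $\Lambda=\sqrt3$ for a Bell pair. The choice $Z=I$ gives a second-moment constraint of the kind in [3]. For a quantum reference, other choices can increase the value by a factor approaching two.

The upper bounds come from Lemma 3.2, which gives operator versions of the Markov and Bernstein inequalities for query algorithms, with sharp constants. Its proof purifies the input and bounds the change caused by each query, as in the adversary and compressed-oracle methods [13, 14]. The additional step is to record excitations in a full Fock space, which produces the expression in Lehner's norm formula [15].

Our algorithms use the iteration of Kothari and O'Donnell [11] with operator-valued phases, analyzed through two exact identities. The idea of finding a contraction whose linear part approximates a prescribed observable is from Haagerup and Musat [16].

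### 1.3 Paper organization

Section 2 defines the experiment and the queries. Section 3 proves (1.1), and Section 4 proves (1.2). Section 5 applies both to a random table. Appendix A evaluates examples and verifies sharpness.

## 2 The hidden pair and the observer's queries

All physical systems are finite-dimensional. An operator acts as the identity on unlisted systems, $\|\cdot\|$ is the operator norm, and $\operatorname{Im}X:=(X-X^\dagger)/(2\mathrm i)$.

### 2.1 The single-pair observable

For $N$ positions, let $\omega^j$ have $\rho$ on $A_jB$ and $\tau$ at every other position, and let $\omega^0:=\tau^{\otimes N}\otimes\rho_B$. For $N=K$, set
$$
\omega:=\frac1K\sum_{j=1}^K\omega^j,\qquad \Delta_K:=\tfrac12\|\omega-\omega^0\|_1,\qquad \chi:=\rho_{AB}-\tau_A\otimes\rho_B .
$$
Fix a purification $|\tau\rangle_{AA'}$, so that the background average is $\mathcal E(X)=\langle\tau|X|\tau\rangle$. Call $X_{AB}$ *centered* if $\mathcal E(X)=0$. Write $\mathcal E_{\rm all}$ for the average over all positions, and $\mathcal E_{\ne j}$ for the average that leaves $A_j$ open.

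As in [3], an effect $W$ on $A^NB$ defines centered observables on a common pair $AB$:
$$
H^j:=\mathcal E_{\ne j}(W)-\mathcal E_{\rm all}(W),\qquad \operatorname{Tr}[W(\omega^j-\omega^0)]=\operatorname{Tr}[H^j\rho].\tag{2.1}
$$
We use the following result, which is [3, Lemma 3.1]. For distributions $p,p'$ on $\{0,\dots,N\}$, there is a centered Hermitian $H_{AB}$ such that
$$
\operatorname{Tr}[H\rho]=\tfrac12\Bigl\|\sum_{j=0}^N(p_j-p'_j)\omega^j\Bigr\|_1,\qquad \|H\|\le\tfrac12\|p-p'\|_1,\qquad \mathcal E(H^2)\le\tfrac14\sum_{j=1}^N(p_j-p'_j)^2I.\tag{2.2}
$$

For real $m>0$, define
$$
\Gamma(m):=\max\{\operatorname{Tr}[H\rho]:\ H=H^\dagger,\ \mathcal E(H)=0,\ \|H\|\le m,\ \mathcal E(H^2)\le mI\}.\tag{2.3}
$$
Equation (2.2) gives $K\Delta_K\le\Gamma(K)$. Multiplying a feasible observable by $\sqrt c$ or by $1/c$ gives
$$
\sqrt c\,\Gamma(m)\le\Gamma(cm)\le c\,\Gamma(m)\qquad(c\ge1).\tag{2.4}
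$$

### 2.2 Counting the accesses

Besides $B$, the observer holds an address register $C=\mathbb C^N$ and a work register $R$ of any size, initially in the state $|0\rangle_{CR}$. A *query* is a unitary
$$
O=\sum_{j=1}^N|j\rangle\langle j|_C\otimes O^j_{A_jBR}.\tag{2.5}
$$
The unitaries $O^j$ are arbitrary and may change from one query to the next. Examples are the usual oracle for a classical table and the swap of the addressed position into $R$. Operations on $BCR$ are free.

A $q$-query circuit $U$ alternates $q$ queries with unitaries on $BCR$. With a final effect $\Pi$ on $BCR$, it defines the *$q$-query effect* $W=\langle0|U^\dagger\Pi U|0\rangle$ on $A^NB$. We set
$$
\Delta_{K,q}:=\sup\{\operatorname{Tr}[W(\omega-\omega^0)]:\ W\text{ is a }q\text{-query effect}\}.
$$

A *$k$-query amplitude* is an operator $\langle0|J|0\rangle$ with
$$
J=V_kO_k\cdots V_1O_1V_0,\tag{2.6}
$$
where the $O_s$ are queries and the $V_s$ are contractions on $BCR$. If $W$ is a $q$-query effect, then $2W-I$ is a $2q$-query amplitude. The standard Hadamard test gives a converse.

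**Lemma 2.1 (From an amplitude to an effect).** *If $F$ is an amplitude with at most $2q$ queries, then $(I+\operatorname{Im}F)/2$ is a $q$-query effect.*

*Proof.* Each contraction in (2.6) is a corner of a unitary that uses one fresh qubit, so we may assume that the $V_s$ are unitary. After padding with trivial queries, write $J=U_0^\dagger U_1$ for two $q$-query circuits. Add a control qubit to $R$. Then $\sum_b|b\rangle\langle b|\otimes U_b$ is a $q$-query circuit. Prepare the control in $|+\rangle$ and measure $\sigma_y$ at the end. The resulting observable on $A^NB$ is $\operatorname{Im}F$. ∎

## 3 The advantage for every number of queries

Which single-pair observables can an observer with $q$ queries induce? We first bound their norm and second moment. We then build an observer from an optimal observable obeying such bounds.

**Theorem 3.1 (Queries and positions).** *For all states $\rho_{AB},\tau_A$ and integers $K,q\ge1$,*
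$$
\frac{\Gamma(\min\{q^2/120,\,K\})}{160\,K}\le\Delta_{K,q}\le\frac{\Gamma(\min\{4q^2,\,K\})}{K}.\tag{3.1}
$$
*For every integer $m\ge1$,*
$$
m\Delta_m\le\Gamma(m)\le80\,m\Delta_m.\tag{3.2}
$$
*Consequently, (1.1) holds.*

The comparison (3.2) involves no queries. It is an $L_1$ inequality for independent sums of the kind studied by Junge [17], and we do not claim it as new. It follows here from the construction used for (3.1).

### 3.1 Bounding the single-pair observable

**Lemma 3.2 (Operator Markov and Bernstein inequalities).** *Let $W$ be a $q$-query effect on $A^NB$, let $c_1,\dots,c_N\in[-1,1]$, and set $H:=\sum_jc_jH^j$ with $H^j$ from (2.1). Then*
$$
\|H\|\le4q^2.\tag{3.3}
$$
*For every $\lambda>2q$, there is $Z_B>0$ such that*
$$
Z+\mathcal E(HZ^{-1}H)=\lambda I.\tag{3.4}
$$
*In particular,*
$$
\mathcal E(H^2)\le4q^2I.\tag{3.5}
$$

*Proof.* Write $2W-I=\langle0|J|0\rangle$ as in (2.6), with $k=2q$.

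*The norm.* Introduce an extra position $A_0$. Let $J^{(j)}$ be $J$ with $A_0$ in place of $A_j$. Averaging over $A_1,\dots,A_N$ and identifying $A_0$ with $A$ gives
$$
H^j=\tfrac12\mathcal E_{\rm all}\bigl(\langle0|(J^{(j)}-J)|0\rangle\bigr).
$$
The replacement changes $O_s$ to $O_s+D_s^j$, where $D^j_s$ is $|j\rangle\langle j|_C$ tensored with an operator of norm at most two. Expand the product, and group its terms by the first and last occurrence of a factor $D$:
$$
J^{(j)}-J=\sum_sJ_{>s}D_s^jJ_{<s}+\sum_{s<t}J_{>t}\,D_t^jJ^{(j)}_{s,t}D_s^j\,J_{<s}.
$$
Here $J_{<s}$ and $J_{>t}$ are the parts of $J$ before query $s$ and after query $t$. They are contractions independent of $j$. The contraction $J^{(j)}_{s,t}$ is the part of $J^{(j)}$ between the two queries.

The sums $\sum_jc_jD_s^j$ and $\sum_jc_jD_t^jJ^{(j)}_{s,t}D_s^j$ are block diagonal in $C$, with one term in each block. Their norms are at most two and four, respectively. Hence
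$$
\|H\|\le\tfrac12\Bigl(2k+4\binom k2\Bigr)=k^2=4q^2.
$$

*Recording the excitations.* Let $(e_\alpha)$ be an orthonormal basis of the orthogonal complement of $|\tau\rangle$ in $AA'$. The full Fock space $\mathcal F$ has an orthonormal basis indexed by the finite words in the letters $\alpha$, including the empty word $\varnothing$. Let $\ell_\alpha$ add the letter $\alpha$ on the left, so that $\ell_\alpha^\dagger\ell_\beta=\delta_{\alpha\beta}I$. Define
$$
a:=\sum_\alpha|\tau\rangle\langle e_\alpha|\otimes\ell_\alpha .
$$
Then $a^2=0$, $a^\dagger a=I-|\tau\rangle\langle\tau|$, and $aa^\dagger\le|\tau\rangle\langle\tau|$. It follows that $\|a-a^\dagger\|\le1$.

Let $a_j$ be the copy of $a$ on $A_jA'_j\mathcal F$, and set $\Phi:=\sum_jc_j(a_j-a_j^\dagger)$. This operator commutes with every $V_s$. For a query,
$$
[\Phi,O]=\sum_j|j\rangle\langle j|\otimes c_j[a_j-a_j^\dagger,O^j]
$$
has norm at most two. The product rule gives $\|[\Phi,J]\|\le4q$, and hence $\|[\Phi,W]\|\le2q$.

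Compress this last commutator to $|\tau\rangle^{\otimes N}$, which every $a_j$ annihilates. The compression of $a_jW$ is $\sum_\alpha\langle e_\alpha|H^j|\tau\rangle\otimes\ell_\alpha$, and that of $Wa_j^\dagger$ is its adjoint. With $h_\alpha:=\langle e_\alpha|H|\tau\rangle$, we obtain
$$
S:=\sum_\alpha\bigl(h_\alpha\otimes\ell_\alpha+h_\alpha^\dagger\otimes\ell_\alpha^\dagger\bigr),\qquad\|S\|\le2q.\tag{3.6}
$$

*Removing the Fock space.* Since $H$ is centered, $\sum_\alpha h_\alpha^\dagger Xh_\alpha=\mathcal E(HXH)$ for every $X_B$. For $\lambda>2q$, the operator $X:=\langle\varnothing|(\lambda I-S)^{-1}|\varnothing\rangle$ is positive and invertible.

Split $\mathcal F$ into the empty word and the subspaces of words ending in each letter $\alpha$. Each of the latter is a copy of $\mathcal F$, on which $S$ compresses to a copy of itself. Different copies are not coupled. The empty word is coupled to copy $\alpha$ only through the one-letter word, with coefficient $h_\alpha$. The Schur complement formula therefore gives
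$$
X^{-1}=\lambda I-\sum_\alpha h_\alpha^\dagger Xh_\alpha .
$$
This is (3.4) with $Z=X^{-1}$. Equation (3.4) implies $Z\le\lambda I$, so $\lambda^{-1}\mathcal E(H^2)\le\mathcal E(HZ^{-1}H)\le\lambda I$. Letting $\lambda$ decrease to $2q$ proves (3.5). ∎

The operator in (3.6) is an operator-valued semicircular element. The last step is the standard resolvent argument for one direction of Lehner's formula [15].

### 3.2 From the observable to an observer

For $X_{AB}$, write $X_j$ for its copy on $A_jB$, and set
$$
\bar X:=\frac1K\sum_jX_j,\qquad \hat X:=\sum_j|j\rangle\langle j|_C\otimes X_j,\qquad |u\rangle:=\frac1{\sqrt K}\sum_j|j\rangle_C .
$$
Thus $\langle u|\hat X|u\rangle=\bar X$. For Hermitian $Y_{AB}$, define
$$
O:=(I+\mathrm i\hat Y)(I-\mathrm i\hat Y)^{-1},\qquad U:=(2|u\rangle\langle u|-I)\,O,\qquad F_t:=\langle u|U^t|u\rangle.\tag{3.7}
$$
Then $O$ is a query and $F_t$ is a $t$-query amplitude. For scalar table entries, $U$ is the iteration of [11], up to the sign of the phases. Averaging over a geometrically distributed number of steps gives a closed formula, even when the $Y_j$ do not commute.

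**Lemma 3.3 (A random number of iterations).** *Let $m>0$. Define $r\in(0,1)$ by $m=4r/(1-r)^2$, and set $\gamma:=(1-r)/(1+r)$ and $w_t:=2\gamma r^t$. For Hermitian $y_{AB}$, use $Y=y/\gamma$ in (3.7), and set $x:=-\mathrm iy(I-\mathrm iy)^{-1}$. Then*
$$
(I+m\bar x)^{-1}=\gamma I+\sum_{t\ge1}w_tF_t.\tag{3.8}
$$
*The weights satisfy $\sum_{t\ge1}w_t=1-\gamma$ and $\sum_{t\ge1}w_t\,t^2(t^2-1)=3m^2/2$.*

*Proof.* Put $\xi:=(I-rU)^{-1}|u\rangle$. The equation $(I-rU)\xi=|u\rangle$ reads
$$
(I+rO)\xi=|u\rangle\beta,\qquad\beta:=I+2r\langle u|O\xi .
$$
Applying $\langle u|$ gives $\langle u|(I+rO)\xi=\beta$, and hence $\langle u|(I-rO)\xi=I$. Adding these equations shows that
$$
\beta=2\langle u|\xi-I=I+2\sum_{t\ge1}r^tF_t.
$$
Substituting $\xi=(I+rO)^{-1}|u\rangle\beta$ in the second equation shows that $\beta$ is the inverse of $\langle u|(I-rO)(I+rO)^{-1}|u\rangle$. Since $\gamma^{-2}=1+m$,
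$$
(I-rO)(I+rO)^{-1}=(\gamma I-\mathrm i\hat Y)(I-\mathrm i\gamma\hat Y)^{-1}=\gamma(I+m\hat x).
$$
This proves (3.8). The statements about the weights follow from the geometric series and from $\sum_t(t^4-t^2)r^t=12r^2(1+r)/(1-r)^5$. ∎

To first order, (3.8) equals $I+\mathrm im\bar y$. The next lemma compares the higher orders with $\Gamma(m)$ itself, which is why the estimate survives when the advantage is very small.

**Lemma 3.4 (The advantage of the resolvent).** *Let $0<m\le K$, let $H$ attain $\Gamma(m)$, and take $y=H/(20m)$ in Lemma 3.3. Then $F:=(I+m\bar x)^{-1}$ is a contraction, and*
$$
\operatorname{Im}\operatorname{Tr}[F(\omega-\omega^0)]\ge\frac{\Gamma(m)}{40K}.\tag{3.9}
$$

*Proof.* Put $\kappa:=1/20$ and $\mu:=m/K\le1$. Identify $A$ with $A_1$.

*A norm for the error.* For an operator $X$ on $A_1$ and any other systems, define
$$
\nu(X):=\max\bigl\{\|X\|,\ \sqrt m\,\|X|\tau\rangle\|,\ \sqrt m\,\|\langle\tau|X\|\bigr\},
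$$
where $|\tau\rangle$ is on $A_1A_1'$. This norm is invariant under adjoints. If $P$ and $Q$ do not act on $A_1A'_1$, then
$$
\nu(PXQ)\le\|P\|\,\nu(X)\,\|Q\|.\tag{3.10}
$$
For nonzero $X$ on $A_1B$, put $X':=\operatorname{Im}X-\mathcal E(\operatorname{Im}X)$. Then $\|X'\|\le2\nu(X)$ and $\mathcal E(X'^2)\le\nu(X)^2I/m$. Thus $\pm mX'/(2\nu(X))$ is feasible in (2.3), and
$$
\bigl|\operatorname{Im}\operatorname{Tr}[\chi X]\bigr|=\bigl|\operatorname{Tr}[\rho X']\bigr|\le\frac{2\Gamma(m)}m\,\nu(X).\tag{3.11}
$$
We have $\nu(y)\le\kappa$, $\mathcal E(y)=0$, and $x+\mathrm iy=y(I-\mathrm iy)^{-1}y$. Therefore
$$
\nu(x)\le\kappa,\qquad\nu(x+\mathrm iy)\le\kappa^2,\qquad\|\mathcal E(x)\|\le\kappa^2/m.\tag{3.12}
$$

*The other positions.* Set $S':=\mu\sum_{j\ge2}x_j$ and $F':=(I+S')^{-1}$. The real part of $x$ is $y^2(I+y^2)^{-1}\ge0$, so $F$ and $F'$ are contractions.

Let $v$ be the isometry that prepares $|\tau\rangle$ at positions $2,\dots,K$. The operators $(x_j-\mathcal E(x))v$ for $j\ge2$ have mutually orthogonal ranges and norms at most $\kappa/\sqrt m$. Hence
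$$
\|S'v\|\le\mu\sqrt K\,\frac{\kappa}{\sqrt m}+\mu K\,\frac{\kappa^2}m\le\kappa+\kappa^2 .
$$
The same argument bounds $\|v^\dagger S'\|$. Since $F'-I=-F'S'=-S'F'$,
$$
\|(F'-I)v\|\le\kappa+\kappa^2,\qquad\|v^\dagger(F'-I)\|\le\kappa+\kappa^2.\tag{3.13}
$$

*The response at the first position.* By permutation symmetry, $\operatorname{Tr}[F(\omega-\omega^0)]=\operatorname{Tr}[\chi\,v^\dagger Fv]$. Two applications of the resolvent identity give
$$
F=F'-\mu F'x_1F'+\mu^2F'x_1Fx_1F'.
$$
The first term contributes nothing, because $\operatorname{Tr}_A\chi=0$. Thus
$$
\operatorname{Tr}[F(\omega-\omega^0)]=\mu\operatorname{Tr}[\chi(\mathrm iy+X)],
$$
where
$$
X:=-(x+\mathrm iy)-v^\dagger(F'-I)x_1F'v-v^\dagger x_1(F'-I)v+\mu\,v^\dagger F'x_1Fx_1F'v.
$$
The definition of $\nu$ gives $\nu(x_1Fx_1)\le\|x\|\nu(x)\le\kappa^2$. By (3.10), (3.12), and (3.13),
$$
\nu(X)\le\kappa^2+2\kappa(\kappa+\kappa^2)+\kappa^2\le5\kappa^2.
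$$
Since $\operatorname{Tr}[\chi y]=\kappa\Gamma(m)/m$, equation (3.11) bounds the left side of (3.9) below by $(\kappa-10\kappa^2)\Gamma(m)/K=\Gamma(m)/(40K)$. ∎

### 3.3 Imposing a fixed number of queries

The mixture in (3.8) contains arbitrarily long runs. Lemma 3.2 shows that they cannot account for all of its advantage.

*Proof of Theorem 3.1.* Apply Lemma 3.2 with every $c_j=1$. Equations (2.1), (3.3), and (3.5) give $K\Delta_{K,q}\le\Gamma(4q^2)$. Also $K\Delta_{K,q}\le K\Delta_K\le\Gamma(K)$. This proves the upper bound in (3.1) and the first inequality in (3.2). For the second inequality, apply Lemma 3.4 with $K=m$ and use the effect $(I+\operatorname{Im}F)/2$.

For the lower bound in (3.1), set $m:=\min\{q^2/120,K\}$. Lemmas 2.1, 3.3, and 3.4 give
$$
\frac{\Gamma(m)}{80}\le\sum_{t\ge1}w_t\,K\Delta_{K,\lceil t/2\rceil}.
$$
The terms with $t\le2q$ sum to at most $K\Delta_{K,q}$. For $t>2q$ we have $(t+1)^2\le2t^2$ and $t^2-1\ge4q^2$. The upper bound just proved, together with (2.4), gives
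$$
K\Delta_{K,\lceil t/2\rceil}\le\Gamma(2t^2)\le\frac{2t^2}m\Gamma(m)\le\frac{t^2(t^2-1)}{2q^2m}\Gamma(m).
$$
By Lemma 3.3, these terms contribute at most $3m\Gamma(m)/(4q^2)\le\Gamma(m)/160$. Hence $K\Delta_{K,q}\ge\Gamma(m)/160$.

Finally, let $m':=\min\{q^2,K\}$. Equations (2.4) and (3.1) give $\Gamma(m')/19200\le K\Delta_{K,q}\le4\Gamma(m')$. Inserting (3.2) proves (1.1). ∎

Suppose that $A$ is classical in both $\rho_{AB}$ and $\tau_A$. Pinching in its basis preserves the objective and constraints in (2.3), so $H$ may be chosen diagonal in $A$. Each query in (3.7) then costs two calls to the usual table oracle.

### 3.4 Choosing the numbers of queries and positions

Following [3], let $G^\eta$ be the largest value of $\operatorname{Tr}[Q\rho]$ over effects $Q_{AB}$ with $\mathcal E(Q)\le\eta I$.

**Corollary 3.5.** *For all states and all $K,q\ge1$,*
$$
\Delta_{K,q}\le\frac{160\,q}{\sqrt K}\,\Delta_K,\qquad\text{and}\qquad\Delta_{K,q}\ge\frac{\Delta_K}{160}\quad\text{if }q\ge11\sqrt K.\tag{3.14}
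$$
*For $\varepsilon>0$ and $0<\eta\le1$,*
$$
K\ge\frac1\varepsilon\Bigl(4q^2G^\eta+\frac1{4\eta}\Bigr)\quad\Longrightarrow\quad\Delta_{K,q}\le\varepsilon.\tag{3.15}
$$

*Proof.* The first bound is trivial if $4q^2>K$. Otherwise, (2.4) gives $\Gamma(4q^2)\le2qK^{-1/2}\Gamma(K)$, and we apply (3.1) and (3.2). For the second bound, the minimum on the left of (3.1) equals $K$.

For (3.15) we use the positive-part test of [3]. Let $H$ attain $\Gamma(m)$, set $s:=1/(4m\eta)$, and consider the effect $Q:=(H/m-sI)_+$. The scalar inequality $(z-s)_+\le z^2/(4s)$ gives $\mathcal E(Q)\le\eta I$. Since $H/m\le sI+Q$, we obtain $\Gamma(m)\le1/(4\eta)+mG^\eta$. Now take $m=4q^2$ in (3.1). ∎

Equation (1.1) also transfers error exponents. For $n$ copies of states with $\operatorname{supp}\rho_A\subseteq\operatorname{supp}\tau_A$, let $e(R)$ be the exponent of $\Delta_K$ when $K$ grows at exponential rate $R$. It is determined in [4, Theorem 16]. If $q$ grows at rate $s$, with $0<2s\le R$, then $\Delta_{K,q}$ has exponent $R-2s+e(2s)$.

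## 4 The exact advantage per query

We now fix the states and ask how much each query contributes. The constraint (3.4) gives the exact answer. By a Schur complement, the last constraint in (1.3) says that some $P_{AB}$ satisfies
$$
\begin{pmatrix}I_A\otimes Z&H\\H&P\end{pmatrix}\ge0,\qquad Z+\mathcal E(P)\le2I.
$$
Thus $\Lambda$ is the value of a semidefinite program whose size does not depend on $K$ or $q$.

**Theorem 4.1 (The leading coefficient).** *Fix states with $\operatorname{supp}\rho_A\subseteq\operatorname{supp}\tau_A$. Then $\Lambda$ in (1.3) is finite, and $\Delta_{K,q}\le\Lambda q/K$ for all $K,q\ge1$. Along every sequence with $q\to\infty$ and $q^2/K\to0$, we have $K\Delta_{K,q}/q\to\Lambda$.*

*Proof.* Let $\pi_B$ be the maximally mixed state. The support condition lets us write $\chi=(\tau\otimes\pi)L$ for an operator $L_{AB}$. It is centered because $\operatorname{Tr}_A\chi=0$. Every feasible $H$ in (1.3) satisfies $\mathcal E(H^2)\le4I$, as at the end of the proof of Lemma 3.2. Cauchy–Schwarz then gives $\Lambda\le2\|L\|$.

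*The upper bound.* Take $H$ and $Z$ from Lemma 3.2 with every $c_j=1$. The pair $(2H/\lambda,2Z/\lambda)$ is feasible in (1.3). Hence
$$
K\operatorname{Tr}[W(\omega-\omega^0)]=\operatorname{Tr}[H\rho]\le\lambda\Lambda/2.
$$
Now let $\lambda$ decrease to $2q$.

*Choosing the phases.* For the lower bound, fix a feasible pair $(H,Z)$. Implied constants below may depend on this pair and on the states, but not on $K$ or $q$. Define
$$
Y:=Z^{-1/2}HZ^{-1/2},\qquad\Sigma:=I+\mathcal E(Y^2),\qquad E:=\Sigma^{1/2}(Z/2)^{1/2}.
$$
The observable $Y$ is centered. Feasibility says that $\Sigma\le2Z^{-1}$, so $E$ is a contraction on $B$. Moreover,
$$
2E^\dagger\Sigma^{-1/2}Y\Sigma^{-1/2}E=H.\tag{4.1}
$$

Use this $Y$ in (3.7), and put $\Psi:=(I-\mathrm i\hat Y)|u\rangle$. Since $O\Psi=(I+\mathrm i\hat Y)|u\rangle$, we have $U\Psi=\Psi+2\mathrm i|u\rangle\bar Y$. Telescoping forward, and telescoping backward and taking adjoints, gives
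$$
U^t\Psi=\Psi+2\mathrm i\sum_{s=0}^{t-1}U^s|u\rangle\bar Y,\qquad\Psi^\dagger U^s=\Psi^\dagger+2\mathrm i\bar Y\sum_{k=1}^s\langle u|U^k.
$$
Using $\Psi^\dagger|u\rangle=I+\mathrm i\bar Y$, we obtain the exact identity
$$
\Psi^\dagger U^t\Psi=\Psi^\dagger\Psi+2\mathrm it\bar Y-\bar Y\Theta_t\bar Y,\qquad\Theta_t:=2\sum_{s=0}^{t-1}\Bigl(I+2\sum_{k=1}^sF_k\Bigr).\tag{4.2}
$$
In particular, $\|\Theta_t\|\le2t^2$.

*Preparing the starting state.* The map $T:=\Psi\Sigma^{-1/2}$ satisfies
$$
T^\dagger T=I+\bar D,\qquad D:=\Sigma^{-1/2}\bigl(Y^2-\mathcal E(Y^2)\bigr)\Sigma^{-1/2},
$$
and $D$ is centered. Choose an odd integer $n$ such that $\alpha:=\sin(\pi/(2n))\le1/\|I-\mathrm iY\|$. Dilate the contraction $\alpha(I-\mathrm iY)\Sigma^{-1/2}$ to a unitary, using a qubit $R$. This gives a one-query circuit $P$ with
$$
\Pi P|0\rangle_{CR}=\alpha T\otimes|0\rangle_R,\qquad\Pi:=|0\rangle\langle0|_R.
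$$

Amplitude amplification uses $P$ and $P^\dagger$ a total of $n$ times, together with reflections about $\Pi$ and $|0\rangle\langle0|_{CR}$. It keeps the singular vectors of this block and replaces each singular value $\sin\theta$ by $\sin n\theta$ [7, 18]. The reflections need no queries. We therefore have an $n$-query circuit $P_n$ with
$$
\Pi P_n|0\rangle_{CR}=Tf(T^\dagger T)\otimes|0\rangle_R.
$$
Here $f$ is the polynomial determined by $sf(s^2)=\sin(n\arcsin(\alpha s))$. Our choice of $\alpha$ gives $f(1)=1$.

For $q>n$, set $t:=2(q-n)$ and $\Xi:=\Sigma^{-1/2}f(I+\bar D)E$. Then
$$
F:=E^\dagger\langle0|P_n^\dagger\Pi\,U^t\,\Pi P_n|0\rangle E=\Xi^\dagger\Psi^\dagger U^t\Psi\,\Xi\tag{4.3}
$$
is a $2q$-query amplitude.

*Evaluating the advantage.* Put $\omega_*:=\tau^{\otimes K}\otimes\pi$, so that $\omega-\omega^0=\omega_*\bar L$. Consider a product of $k$ averages of fixed centered operators, interspersed with fixed operators on $B$. Its expectation in $\omega_*$ is $O(K^{-k/2})$. Indeed, after expanding the averages, a term vanishes if some position occurs exactly once. Only $O(K^{k/2})$ terms remain, each with coefficient $K^{-k}$.

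Insert (4.2) into (4.3). The first term is Hermitian and contributes nothing to $\operatorname{Im}\operatorname{Tr}[F(\omega-\omega^0)]$. Since $f(1)=1$, every term of $\Xi-\Sigma^{-1/2}E$ contains a factor $\bar D$. For the second term, (4.1) and the moment estimate therefore give
$$
2\operatorname{Tr}[\omega_*\bar L\,\Xi^\dagger\bar Y\Xi]=\operatorname{Tr}[(\omega-\omega^0)\bar H]+O(K^{-3/2})=\frac{\operatorname{Tr}[H\rho]}K+O(K^{-3/2}).
$$
For the third term, put $X_1:=\bar L\,\Xi^\dagger\bar Y$ and $X_2:=\bar Y\Xi$. Cauchy–Schwarz gives
$$
|\operatorname{Tr}[\omega_*X_1\Theta_tX_2]|\le2t^2\operatorname{Tr}[\omega_*X_1X_1^\dagger]^{1/2}\operatorname{Tr}[\omega_*X_2^\dagger X_2]^{1/2}=O(t^2K^{-3/2}),
$$
because the two expectations contain at least four and two centered averages, respectively. Lemma 2.1 now yields
$$
\Delta_{K,q}\ge\frac{q-n}K\operatorname{Tr}[H\rho]-O(q^2K^{-3/2}).
$$
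Multiply by $K/q$ and take the lower limit along the given sequence. Taking the supremum over $(H,Z)$ completes the proof. ∎

## 5 Secrecy of a row in a random table

The wiretap and key protocols in [3] use a table with $M\ge2$ rows and $K$ columns. The row containing the signal is the secret. Secrecy is tested by comparing a signal placed uniformly in a specified row with one placed uniformly in the whole table. Let $\Delta^{\rm row}_{M,K,q}$ be the best $q$-query advantage for this comparison.

For independent classical entries, take $\rho_{AB}=\rho_{XE}$ and $\tau_A=\rho_X$. The quantity then describes an eavesdropper who holds $E$, fixes her strategy before the table is drawn, and learns about the table otherwise only through queries. Her advantage is averaged over the table.

**Corollary 5.1 (A row and the whole table).** *With $a_M:=1-1/M$, the bounds (1.1) and (3.1) hold with $\Delta^{\rm row}_{M,K,q}/a_M$ in place of $\Delta_{K,q}$. So does Theorem 4.1, under its support condition.*

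*Proof.* On the specified row and the reference, the two preparations reduce to $\omega$ and $\omega/M+a_M\omega^0$. Querying only that row gives $\Delta^{\rm row}_{M,K,q}\ge a_M\Delta_{K,q}$, which transfers the lower bounds.

For the upper bounds, let $p,p'$ be the two position distributions. Their differences are $a_M/K$ in the row and $-1/(MK)$ outside it. Thus $c_j:=K(p_j-p_j')/a_M$ lies in $[-1,1]$. By (2.1), the advantage is $(a_M/K)\operatorname{Tr}[H\rho]$, with $H$ as in Lemma 3.2. That lemma bounds $\operatorname{Tr}[H\rho]$ by both $\Gamma(4q^2)$ and $\Lambda q$.

Finally, $\tfrac12\|p-p'\|_1=a_M$ and $\sum_j(p_j-p'_j)^2=a_M/K$. Since $a_M\ge1/2$, multiplying the observable in (2.2) by $K/a_M$ makes it feasible for $\Gamma(K)$. This gives the remaining bound $a_M\Gamma(K)/K$. ∎

## 6 Conclusion

### 6.1 Summary

The single-pair observable of [3] also describes an observer with limited access. Lemma 3.2 bounds it in terms of the number of queries, and an iteration with operator-valued phases attains the resulting advantage up to universal constants. For every finite-dimensional signal and background, $q\le\sqrt K$ coherent queries are in this sense equivalent to a joint measurement of $q^2$ positions. For fixed states obeying the support condition and $1\ll q\ll\sqrt K$, the advantage per query is asymptotically $\Lambda/K$.

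### 6.2 Future directions

Corollary 3.5 recovers only a fixed fraction of $\Delta_K$. We do not know whether $O_\varepsilon(\sqrt K)$ queries recover a fraction $1-\varepsilon$, uniformly in the states. We have also not treated rounds in which several positions are addressed at once. Finally, our observers may perform arbitrary operations on one position and the reference, and we have not bounded the computational cost of these operations.

## Appendix A Examples and sharpness

Let $\Lambda_0$ be the supremum of $\operatorname{Tr}[H\rho]$ over centered Hermitian $H$ with $\mathcal E(H^2)\le I$. Taking $Z=I$ in (1.3) gives $\Lambda\ge\Lambda_0$. The bound $\mathcal E(H^2)\le4I$ for feasible observables gives $\Lambda\le2\Lambda_0$.

### A.1 A copied symbol and a maximally entangled pair

Let $A$ and $B$ have dimension $d\ge2$, and let $\tau=I/d$. For a uniformly copied symbol, set $D=d$. For a maximally entangled pair, set $D=d^2$. In both cases $\rho=DP/d^2$ for a projector $P$ with $\mathcal E(P)=I/D$. Cauchy–Schwarz gives, for centered Hermitian $H$,
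$$
\operatorname{Tr}[H\rho]=d^{-2}\operatorname{Tr}[H(DP-I)]\le\sqrt{(D-1)\,\|\mathcal E(H^2)\|}.
$$
For $h\ge0$, the centered observable $h(DP-I)/(D-1)$ has signal mean $h$, norm $h$, and second moment $h^2I/(D-1)$. Hence $\Lambda_0=\sqrt{D-1}$ and $\Gamma(m)=\min\{m,\sqrt{m(D-1)}\}$. By Theorem 3.1, $\Delta_{K,q}$ is within universal factors of
$$
\min\Bigl\{\frac{q^2}K,\ \frac{q\sqrt D}K,\ \sqrt{\frac DK},\ 1\Bigr\}.
$$

Both states are invariant under a generalized Pauli operator on $A$ together with its complex conjugate on $B$. The feasible set in (1.3) is convex, so averaging over these symmetries lets us take $Z=zI$. The constraint becomes $\mathcal E(H^2)\le z(2-z)I\le I$. Thus $\Lambda=\sqrt{D-1}$.

### A.2 A reference for which the weight matters

Let $A$ hold a uniform pair $(k,s)\in\{1,\dots,d\}\times\{\pm1\}$, and let $\tau=\rho_A$. Let $B$ be in the state $\sqrt{1-b}\,|0\rangle+s\sqrt b\,|k\rangle$, where $b=d^{-2}$ and $d\ge2$. Set $h:=2/(1+d^{-1/2})$, and choose
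$$
H=h\sum_{k,s}|k,s\rangle\langle k,s|\otimes s\bigl(|0\rangle\langle k|+|k\rangle\langle0|\bigr),\qquad Z=\frac h{\sqrt d}|0\rangle\langle0|+h\sum_{k=1}^d|k\rangle\langle k|.
$$
Direct substitution gives $Z+\mathcal E(HZ^{-1}H)=2I$. Hence $\Lambda\ge2h\sqrt{b(1-b)}$.

For $\Lambda_0$, pinching lets us consider only blocks $H^{k,s}$ on $B$. Under the uniform distribution of $(k,s)$, the entry $\langle0|H^{k,s}|0\rangle$ has mean zero. The constraint $\mathcal E(H^2)\le I$ bounds the mean squares of $|\langle k|H^{k,s}|0\rangle|$ and $|\langle k|H^{k,s}|k\rangle|$ by $1$ and $d$, respectively. Thus
$$
\Lambda_0\le2\sqrt{b(1-b)}+b\sqrt d,
$$
and $\Lambda/\Lambda_0\to2$ as $d\to\infty$.

### A.3 The constants in Lemma 3.2

Theorem 4.1 shows that the threshold $2q$ for (3.4) cannot be replaced by $cq$ with $c<2$. If (3.5) held with $c^2q^2$ in place of $4q^2$, the same theorem would give $\Lambda\le c\Lambda_0$. Section A.2 rules this out for $c<2$.

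For (3.3), take $B$ trivial, $\tau=|0\rangle\langle0|$, and $\rho=|1\rangle\langle1|$. Run $q$ Grover iterations and accept on the effect $I-|u\rangle\langle u|$. The advantage is $\sin^2(2q\arcsin K^{-1/2})$, and $K$ times this quantity tends to $4q^2$ as $K\to\infty$. None of the three constants can therefore be decreased.
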